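# A Short Proof of the Regret Bound for One-Point Residual Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order optimization (ZO) with residual feedback makes one query per round and forms a gradient estimate from the last two observed values. Zhang, Zhou, Ji and Zavlanos (2020) showed that its regret on convex Lipschitz objectives is $\mathcal O((L_0+L_0^{-1}V_f^2)\sqrt{dR}\,T^{3/4})$, where $V_f$ measures how much the objective changes between rounds. Their proof derives and solves a recursion for the second moment of the estimate. In this work, we prove the theorem without that recursion. The length of each step enters the regret twice, with opposite signs, so it never has to be estimated. The whole argument is a single summation of three one-step inequalities. It applies to the same algorithm, assumptions and parameters, and matches or improves every constant. It also covers smooth objectives, noisy evaluations, and moving constraint sets, for which the recursion is false.

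## 1 Introduction

Zeroth-order optimization (ZO) methods minimize a sequence of objectives $f_0,f_1,\dots$ on $\mathbb R^d$ from function values alone. When the objective changes after every query, the agent sees one number $y_t=f_t(x_t+\delta u_t)$ per round. Here $x_t$ is its decision, $\delta>0$ is an exploration radius and $u_t\sim\mathcal N(0,I)$. The classical approach, following Flaxman et al. (2005), moves against the estimate $y_tu_t/\delta$, whose size grows with the magnitude of $f_t$. Zhang et al. (2020) instead use

$$\text{(Residual feedback):}\qquad g_t=\frac{y_t-y_{t-1}}{\delta}\,u_t. \tag{1}$$

Their main result, Theorem 3.2 of that paper, bounds the regret for convex Lipschitz objectives with no bound on the function values.

The difficulty in analyzing (1) is a feedback loop: a large estimate causes a long step, and a long step can make the next estimate large. The original proof treats this loop in a separate lemma, a contraction $\mathbb E\|g_t\|^2\le\alpha\,\mathbb E\|g_{t-1}\|^2+D_t$. It solves this recursion, inserts the solution into a regret bound for Gaussian-smoothed objectives, and transfers the result back to the $f_t$.

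**Contributions:** We show that the loop does not need to be analyzed. A projected step of length $s$ lowers the standard regret bound of its own round by $s^2/(4\eta)$, where $\eta$ is the stepsize. Through the residual, it raises the expected bound of the next round by at most $2\eta dL_0^2s^2/\delta^2$. The gain covers the cost whenever $8dL_0^2\eta^2\le\delta^2$, however large $s$ may be. For the parameters of Zhang et al. (2020), this condition is exactly $T\ge R^2$.

This removes the contraction lemma, the bound on the step length, and the second summation needed to solve the recursion. We also apply convexity directly at the query point, so the proof uses no smoothed objective or approximation lemma. Its tools are Gaussian integration by parts and the optimality condition of a projection. The complete proof is Appendix A.

**Related work:** Residual feedback for static problems is studied by Zhang et al. (2022), and Bilenne et al. (2020) proposed a similar oracle. Later work combines it with adaptive queries (Xiao et al., 2022) and with extra-gradient methods for games (Huang and Hu, 2023). Ye and Chang (2025) obtain a better dependence on the dimension for static objectives with spherical sampling, which we do not pursue. These three later analyses also begin with a separate bound on the size of the estimate.

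The ingredients of our proof are known. The regret analysis of projected gradient descent is due to Zinkevich (2003), and we use the three-point form of its basic inequality (Chen and Teboulle, 1993). Cancelling the movement of the iterates against the negative term of that inequality is a standard device in optimistic online learning (Chiang et al., 2012; Rakhlin and Sridharan, 2013), including with two-point feedback (Chiang et al., 2013). Our first inequality reproves the approximate-subgradient property of Nesterov and Spokoiny (2017), and our third uses the same Lipschitz splitting of the residual as Zhang et al. (2020). What is new, to our knowledge, is that the cancellation can replace the second-moment analysis of residual feedback, with no optimistic step added to the algorithm.

## 2 Preliminaries and Residual Feedback

This section fixes the model and records the facts used later.

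**Definition 2.1.** A function $f:\mathbb R^d\to\mathbb R$ is *$L_0$-Lipschitz* if $|f(x)-f(x')|\le L_0\|x-x'\|$ for all $x,x'$. It is *$L_1$-smooth* if it is differentiable and $\|\nabla f(x)-\nabla f(x')\|\le L_1\|x-x'\|$ for all $x,x'$.

**Lemma 2.2** (Stein, 1981). *If $h:\mathbb R^d\to\mathbb R$ is Lipschitz, and hence differentiable almost everywhere, then $\mathbb E[h(u)u]=\mathbb E[\nabla h(u)]$ for $u\sim\mathcal N(0,I)$.*

*Proof.* Along each coordinate line, $h$ is absolutely continuous and grows at most linearly. Integrate by parts, using $\varphi'(s)=-s\varphi(s)$ for the standard normal density. ∎

Let $\mathcal X\subset\mathbb R^d$ be nonempty, closed and convex. The projection $p=\Pi_{\mathcal X}(w)$ satisfies

$$\langle w-p,\,x-p\rangle\le0\qquad\text{for all }x\in\mathcal X, \tag{2}$$

and in particular $\|p-x\|\le\|w-x\|$. With $g_t$ as in (1), the algorithm is

$$\text{(ZO with residual feedback):}\qquad x_{t+1}=\Pi_{\mathcal X}(x_t-\eta g_t). \tag{3}$$

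As in Zhang et al. (2020), the objectives may be random but do not react to the agent, and queries outside $\mathcal X$ are allowed. Formally, $u_0,u_1,\dots$ are i.i.d. $\mathcal N(0,I)$ and independent of the data $(x_0,y_{-1},f_0,f_1,\dots)$. The initial value $y_{-1}$ may be zero or the result of a preliminary query. We write $G_0:=\mathbb E\|g_0\|^2$ and take it to be finite, since the bounds are vacuous otherwise. We also write

$$z_t:=x_t+\delta u_t,\qquad s_t:=\|x_t-x_{t-1}\|,\qquad v_t:=f_t(z_{t-1})-f_{t-1}(z_{t-1})$$

for the query point and, when $t\ge1$, the step length and the change in the objective. The only condition that we impose on the parameters is

$$8dL_0^2\eta^2\le\delta^2. \tag{4}$$

## 3 Residual Feedback for Convex Online Optimization

In this section the objectives are convex. Let $x^*$ be a minimizer of $\sum_{t=0}^{T-1}f_t$ over $\mathcal X$, chosen as a function of the data. The regret is

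$$R_T:=\mathbb E\sum_{t=0}^{T-1}\big(f_t(x_t)-f_t(x^*)\big).$$

We use the variation assumption of Zhang et al. (2020) unchanged.

**Assumption 3.1** (Bounded variation). $\mathbb E[v_t^2]\le V_f^2$ for every $t\ge1$.

**Theorem 3.2** (Convex Lipschitz objectives). *Suppose that every $f_t$ is convex and $L_0$-Lipschitz, that Assumption 3.1 holds, and that $\|x_0-x^*\|\le R$. For all $\eta,\delta>0$ satisfying (4),*

$$R_T\le\frac{R^2}{2\eta}+\eta G_0+12d(d+1)L_0^2\,\eta T+\beta T+\frac{3dV_f^2}{\delta^2}\,\eta T,\qquad \beta:=L_0\delta\sqrt d. \tag{5}$$

*In particular, for $T\ge R^2$, $\eta=R^{3/2}(2\sqrt2L_0\sqrt d\,T^{3/4})^{-1}$ and $\delta=\sqrt R\,T^{-1/4}$,*

$$\begin{aligned}R_T\le{}&\sqrt2L_0\sqrt{dR}\,T^{3/4}+\frac{G_0R^{3/2}}{2\sqrt{2d}\,L_0T^{3/4}}+3\sqrt2\,\frac{d(d+1)}{\sqrt d}L_0R^{3/2}T^{1/4}\\&+L_0\sqrt{dR}\,T^{3/4}+\frac34\sqrt{2dR}\,V_f^2L_0^{-1}T^{3/4}.\end{aligned} \tag{6}$$

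*Thus $R_T=\mathcal O((L_0+L_0^{-1}V_f^2)\sqrt{dR}\,T^{3/4})$ as $T\to\infty$.*

Appendix A contains the proof. Bound (6) implies Theorem 3.2 of Zhang et al. (2020) term by term. The first two terms are identical. In the last three, the original has $8(d+4)^2$ in place of $3d(d+1)$, the coefficient $2$ in place of $1$, and $1$ in place of $3/4$. Their other tunings, including the one for unknown $R$, also satisfy (4) and are covered by (5).

**Remark 3.3.** The contraction lemma rests on the inequality $s_{t+1}\le\eta\|g_t\|$, which our proof never uses. Consequently, (5) remains true if $x_0\notin\mathcal X$, or if round $t$ projects onto its own closed convex set $\mathcal X_t\supset\mathcal X$, fixed in advance.

In this wider setting the contraction is false. Take $d=1$, $f_t(x)=|x|$, $\mathcal X=\{0\}$ and $x_0=y_{-1}=R$. Then $v_t=0$ and $|g_0|\le u_0^2$, so $G_0\le3$. However, $g_1=u_1(\delta|u_1|-|R+\delta u_0|)/\delta$, so $\mathbb E[g_1^2]\to\infty$ as $R\to\infty$ with $\eta$ and $\delta$ fixed.

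When the objectives are smooth, only the value of $\beta$ changes.

**Theorem 3.4** (Convex smooth objectives). *If, in addition, every $f_t$ is $L_1$-smooth, then (5) holds with $\beta=L_1\delta^2d/2$. In particular, for $T\ge R^2$, $\eta=R^{4/3}(2\sqrt2L_0d^{2/3}T^{2/3})^{-1}$ and $\delta=R^{1/3}(dT)^{-1/6}$,*

$$R_T\le\Big(\sqrt2L_0+\frac{L_1}2+\frac{3\sqrt2\,V_f^2}{4L_0}\Big)(dRT)^{2/3}+\frac{G_0R^{4/3}}{2\sqrt2L_0(dT)^{2/3}}+3\sqrt2\,\frac{d(d+1)}{d^{2/3}}L_0R^{4/3}T^{1/3}.$$

Appendix B contains the proof. This implies Theorem 3.4 of Zhang et al. (2020), again term by term.

## 4 Residual Feedback for Stochastic Online Optimization

Suppose now that the agent observes $y_t=F_t(z_t;\xi_t)$, where averaging $F_t(x;\xi_t)$ over $\xi_t$ gives $f_t(x)$. The functions $F_t$ are part of the data. The samples $\xi_t$ are mutually independent, and independent of the data and the directions.

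**Assumption 4.1** (Bounded stochastic variation). For every $t\ge1$,
$$\mathbb E\big[(F_t(z_{t-1};\xi_t)-F_{t-1}(z_{t-1};\xi_{t-1}))^2\big]\le V_{f,\xi}^2.$$

**Theorem 4.2** (Noisy evaluations). *If every $F_t(\cdot\,;\xi)$ is $L_0$-Lipschitz, then Theorems 3.2 and 3.4 hold with Assumption 4.1 in place of Assumption 3.1 and $V_{f,\xi}$ in place of $V_f$.*

Appendix C contains the proof. Convexity and smoothness are required only of the means $f_t$.

## 5 Conclusion

We proved the main regret bound for ZO with residual feedback, and its smooth and stochastic versions, by summing three one-step inequalities. The effect of a step on the next gradient estimate is cancelled by a negative term already present in the projection inequality, so no recursion has to be derived or solved. The separate non-convex results of Zhang et al. (2020) concern a different notion of regret and are not treated here.

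# Appendix

## A Proof of Theorem 3.2

Let $r_t:=\|x_t-x^*\|$. Let $\mathbb E_t$ denote expectation conditional on the data and $u_0,\dots,u_{t-1}$. This conditioning fixes $f_t$, $x_t$, $y_{t-1}$ and $x^*$.

**Convexity.** Lemma 2.2 with $h(u)=(f_t(x_t+\delta u)-y_{t-1})/\delta$ gives $\mathbb E_t[g_t]=\mathbb E_t[\nabla f_t(z_t)]$. Since $x_t-x^*=z_t-(x^*+\delta u_t)$, the gradient inequality at $z_t$ yields

$$\mathbb E_t\langle g_t,x_t-x^*\rangle\ \ge\ \mathbb E_t\big[f_t(z_t)-f_t(x^*+\delta u_t)\big]\ \ge\ f_t(x_t)-f_t(x^*)-\beta. \tag{7}$$

The last step uses Jensen's inequality for the first term, and the Lipschitz property with $\mathbb E\|u_t\|\le\sqrt d$ for the second.

**Projection.** By (2) with $w=x_t-\eta g_t$ and $x=x^*$,

$$\langle g_t,x_{t+1}-x^*\rangle\le\frac1\eta\langle x_t-x_{t+1},\,x_{t+1}-x^*\rangle=\frac{r_t^2-r_{t+1}^2-s_{t+1}^2}{2\eta}.$$

Adding Young's inequality $\langle g_t,x_t-x_{t+1}\rangle\le\eta\|g_t\|^2+s_{t+1}^2/(4\eta)$ gives

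$$\langle g_t,x_t-x^*\rangle\le\frac{r_t^2-r_{t+1}^2}{2\eta}+\eta\|g_t\|^2-\frac{s_{t+1}^2}{4\eta}. \tag{8}$$

**Residual.** For $t\ge1$ we have $y_t-y_{t-1}=f_t(z_t)-f_t(z_{t-1})+v_t$, so

$$\|g_t\|\le\frac{\|u_t\|}{\delta}\big(L_0s_t+|v_t|+L_0\delta\|u_t-u_{t-1}\|\big).$$

Square this using $(a+b+c)^2\le2a^2+3b^2+6c^2$, which is Cauchy–Schwarz with $\frac12+\frac13+\frac16=1$. The vector $u_t$ is independent of $(s_t,v_t,u_{t-1})$, with $\mathbb E\|u_t\|^2=d$ and

$$\mathbb E\big[\|u_t\|^2\|u_t-u_{t-1}\|^2\big]=\mathbb E\|u_t\|^4+d^2=2d(d+1).$$

Since (4) says that $2\eta dL_0^2/\delta^2\le1/(4\eta)$, we obtain

$$\eta\,\mathbb E\|g_t\|^2\le\frac{\mathbb E[s_t^2]}{4\eta}+\eta\Big(\frac{3dV_f^2}{\delta^2}+12d(d+1)L_0^2\Big). \tag{9}$$

**Summation.** All second moments above are finite, by induction from $G_0<\infty$ using (9), $r_{t+1}\le r_t+\eta\|g_t\|$ and $s_{t+1}\le r_t+r_{t+1}$. Combine (7) and (8), take expectations, sum over $t=0,\dots,T-1$, and apply (9) for $t\ge1$:

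$$R_T\le\frac{R^2}{2\eta}+\eta G_0+\beta T+\eta T\Big(\frac{3dV_f^2}{\delta^2}+12d(d+1)L_0^2\Big)+\frac1{4\eta}\,\mathbb E\Big[\sum_{t=1}^{T-1}s_t^2-\sum_{t=1}^{T}s_t^2\Big].$$

The last bracket equals $-s_T^2\le0$, which proves (5). The stated parameters give $8dL_0^2\eta^2/\delta^2=R^2/T\le1$, so (4) holds, and substituting them into (5) gives (6). ∎

## B Proof of Theorem 3.4

Smoothness gives

$$f_t(x^*+\delta u_t)\le f_t(x^*)+\delta\langle\nabla f_t(x^*),u_t\rangle+\tfrac12L_1\delta^2\|u_t\|^2.$$

Taking $\mathbb E_t$ shows that (7) holds with $\beta=L_1\delta^2d/2$. The rest of Appendix A is unchanged, so (5) holds with this $\beta$. The stated parameters again give $8dL_0^2\eta^2/\delta^2=R^2/T\le1$, and substitution yields the claim. ∎

## C Proof of Theorem 4.2

Let $\mathbb E_t$ also condition on $\xi_0,\dots,\xi_{t-1}$. Averaging $g_t$ over $\xi_t$ first gives $(f_t(z_t)-y_{t-1})u_t/\delta$, so (7) holds as before, with either value of $\beta$. Inequality (8) holds for any vector $g_t$.

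For (9), use the Lipschitz function $F_t(\cdot\,;\xi_t)$ in place of $f_t$, and set $v_t:=F_t(z_{t-1};\xi_t)-F_{t-1}(z_{t-1};\xi_{t-1})$. The vector $u_t$ is still independent of $(s_t,v_t,u_{t-1})$, so (9) holds with $V_{f,\xi}$ in place of $V_f$. The same summation completes the proof. ∎
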